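\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage{titlesec}
\titleformat{\section}{\normalfont\Large\filcenter}{\thesection}{1em}{\MakeUppercase}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ave}{ave}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\off}{\mathrm{off}}
\newcommand{\gap}{\vspace{.2in}}

\begin{document}

\title{Thresholds for uniqueness and global optimality in the random covariance model for bi-level graphical modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the random covariance model of Zhang et al.\ (2019), a nonconvex penalized likelihood for $K$ Gaussian precision matrices of size $p$ and their group mean. The existing theorem guarantees that some local minimizer is accurate when $K$ is fixed and the coupling between the two levels vanishes. We prove a finite-sample error bound for any $K$ and any coupling strength. It requires bounded eigenvalues, a large enough individual-level lasso penalty, and that the bound itself be small. Let $q$ count the edges in the union of the graphs, and let $\mu$ be the normalized group-level penalty. Under the same conditions, the unconstrained objective has exactly one stationary point if $\mu q^{3/4}$ is below a constant. Under weak coupling, its global minimizer remains accurate until $\mu q^{3/4}$ reaches the order $\log q$. For weak coupling and $q\ge p$, both thresholds are sharp up to constant factors. In particular, the conditions of the existing theorem allow every global minimizer to have diverging error. Finally, with tuning that uses the sparsity and the heterogeneity, the estimator attains the minimax rate for the individual matrices, provided that this rate is small, the sparsity level lies between $p$ and $p^{2-\eta}$ for a fixed $\eta>0$, and $K$ is at most polynomial in $p$.

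keywords: random covariance model; bi-level graphical model; covariance graphical lasso; stationary point; minimax rate
\end{abstract}

\section{Introduction}

A Gaussian graphical model joins two of $p$ variables by an edge when the corresponding entry of the precision matrix is nonzero. For a single sample of size $n$, a standard estimator is the graphical lasso of Yuan and Lin (2007). Rothman et al.\ (2008) and Lam and Fan (2009) bounded its Frobenius error by a multiple of $\{(p+q)\log p/n\}^{1/2}$ for a graph with $q$ edges.

Many methods combine several related samples. Guo et al.\ (2011) and Danaher et al.\ (2014) linked the precision matrices through hierarchical, fused or group penalties. Lee and Liu (2015) split each matrix into a common and a unique part. Sun and Xia (2024) and Zhao et al.\ (2024) proved minimax results for distributed and transfer estimators, measuring heterogeneity by the number of entries that differ between samples.

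Zhang et al.\ (2019) introduced the random covariance model, which estimates $K$ individual networks together with a group-level network, and DiLernia et al.\ (2020) extended it to clustering. The model has lasso penalties $\lambda_1$ and $\lambda_3$ at the two levels and a Kullback--Leibler (KL) penalty $\lambda_2$ between them. Theorem 1 of Zhang et al.\ takes
\begin{equation}\label{eq:old}
\lambda_1\asymp(\log p/n)^{1/2},\qquad \lambda_2=O\{(\log p/n)^{1/2}\},\qquad \lambda_3/\lambda_2=O\{(\log p/n)^{1/2}\},
\end{equation}
and treats $K$ as fixed. It gives a local minimizer with error $O_P[\{(p+q)\log p/n\}^{1/2}]$ at both levels, where $q$ counts the edges in the union of the graphs. The theorem does not say whether this point is the global minimizer, or the one that an algorithm returns. Its rate also shows no gain from combining the samples.

Other work on nonconvex likelihoods leaves these questions open. Ollila et al.\ (2016) used geodesic convexity to prove uniqueness for covariance estimators shrunk toward a common center by a KL penalty, but their objectives have no lasso terms. Loh and Wainwright (2015, 2017) controlled all stationary points of penalized losses under restricted strong convexity and a side constraint on the parameter. Zwiernik et al.\ (2017) located the maximum likelihood estimator of a linear covariance model in a region where the likelihood is concave. The group-level part of the random covariance model is an unconstrained covariance graphical lasso (Lam and Fan, 2009; Bien and Tibshirani, 2011). Its loss grows only logarithmically along positive semidefinite directions, so it has no uniform curvature.

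In this paper we analyze the same objective, without side constraints. We assume bounded eigenvalues, a large enough $\lambda_1$, and a small error bound; see Conditions A1 and A2. With $\mu=(1+\lambda_2)\lambda_3/(K\lambda_2)$, the contributions are the following: (1) We extend the error bound to every $K$ and every $\lambda_2>0$, and show that there is only one stationary point when $\mu q^{3/4}$ is small. (2) Under weak coupling, meaning $\lambda_2^2\le\lambda_1$, all stationary points are accurate at the individual level, and the global minimizer is accurate at both levels when $\mu q^{3/4}/\log q$ is small. (3) For weak coupling and $q\ge p$, an explicit network shows that neither threshold can be raised by more than a constant factor. (4) With tuning that depends on the sparsity and the heterogeneity, the error can decrease by a factor $\sqrt K$, and it is minimax optimal in the range stated in Theorem 4. The main new tool is a bound on how much a low-rank positive semidefinite perturbation can reduce the $L_1$ norm of a sparse matrix.

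Section \ref{sec:model} recalls the model and its algorithm. Section \ref{sec:theory} states the results, Section \ref{sec:example} constructs the network that shows their sharpness, and Section \ref{sec:diss} discusses their scope.

\section{Methodology}\label{sec:model}

\subsection{The random covariance model}

We observe independent vectors $y^{(k)}_i\sim N_p(0,\Sigma_k)$ for $i=1,\ldots,n$ and $k=1,\ldots,K$, with $p\ge2$. Averages over $k=1,\ldots,K$ are written as $\ave_k$ or with a bar. Put $S_k=n^{-1}\sum_i y_i^{(k)}y_i^{(k)T}$, $\Omega_k=\Sigma_k^{-1}$, $\Omega_0=\ave_k\Omega_k$ and $\Sigma_0=\Omega_0^{-1}$. An edge of a symmetric matrix is a nonzero entry above its diagonal. Let $s$, $q\ge2$ and $h$ be numbers such that each of $\Omega_1,\ldots,\Omega_K$ has at most $s$ edges, the union of their graphs has at most $q$ edges, and
\[
\max_{k,l}\|\Omega_k-\Omega_l\|_F\le h .
\]
We write $\|A\|$ for the operator norm, $|A|_\infty=\max_{i,j}|a_{ij}|$, $|A|_1=\sum_{i,j}|a_{ij}|$, $|A|_\off=\sum_{i\ne j}|a_{ij}|$ and $\ip AB=\tr(AB)$.

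Let $D(A,B)=\tr(AB^{-1})-\log\det(AB^{-1})-p$. The objective of Zhang et al.\ (2019) is
\begin{equation}\label{eq:Q}
Q(\Theta)=\sum_{k=1}^K\big\{\ip{S_k}{\Theta_k}-\log\det\Theta_k+\lambda_1|\Theta_k|_1\big\}+\lambda_2\sum_{k=1}^KD(\Theta_k,\Theta_0)+\lambda_3|\Theta_0|_1,
\end{equation}
where $\Theta=(\Theta_0,\ldots,\Theta_K)$ ranges over all tuples of positive definite matrices. Put $W_k=\Theta_k^{-1}$ and $\nu=\lambda_3/(K\lambda_2)$. A point is \emph{stationary} if there are subgradients $Z_k\in\partial|\Theta_k|_1$ with
\begin{align}
S_k+\lambda_1Z_k+\lambda_2W_0&=(1+\lambda_2)W_k,\qquad k=1,\ldots,K,\label{eq:S1}\\
W_0-W_0\bar\Theta W_0+\nu Z_0&=0.\label{eq:S0}
\end{align}
All local minimizers are stationary.

\subsection{Computational algorithm}\label{sec:alg}

The block coordinate descent (BCD) algorithm of Zhang et al.\ alternates between two updates.
\begin{enumerate}
\item With $\Theta_0$ fixed, minimize $Q$ over $\Theta_1,\ldots,\Theta_K$. These are $K$ graphical lasso problems.
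\item With $\Theta_1,\ldots,\Theta_K$ fixed, replace $\Theta_0$ by a solution of (\ref{eq:S0}) that does not increase $Q$.
\end{enumerate}
The second update is a covariance graphical lasso, for which Wang (2012) gives descent methods. We do not require it to be solved globally.

\subsection{Tuning parameters}

Fix $L\ge\log(pK)$ and put $d=p+L$. Our bounds involve
\begin{equation}\label{eq:delta}
\mu=(1+\lambda_2)\nu,\qquad \delta=\lambda_1\sqrt{p+s}+\mu\sqrt{p+q}+\frac{\lambda_2}{1+\lambda_2}\,h+\zeta,
\end{equation}
where, for a constant $C_0$ fixed below,
\[
\zeta^2=\begin{cases}
0&\text{if }\lambda_1\ge C_0\sqrt{L/n},\\
d^2/\{n(1+\lambda_2)\}&\text{if }\lambda_1<C_0\sqrt{L/n}\text{ and }n\ge C_0d,\\
d^3/\{n^2\lambda_1(1+\lambda_2)\}&\text{otherwise.}
\end{cases}
\]
The first two terms of $\delta$ come from the lasso penalties, and the third from shrinking different individuals together. The term $\zeta$ appears when $\lambda_1$ is below the noise level of a single sample. The KL penalty must then absorb that noise, and $\zeta$ decreases to zero as $\lambda_2$ grows.

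\section{Finite-sample and asymptotic properties}\label{sec:theory}

We use the following conditions.
\begin{itemize}
\item[A1.] The eigenvalues of $\Omega_1,\ldots,\Omega_K$ lie in $[\tau_1,\tau_2]$, where $0<\tau_1\le\tau_2<\infty$.
\item[A2.] $\lambda_1\ge C_0\{L/(nK)\}^{1/2}$, $\lambda_2>0$, $\lambda_3\ge0$, and $\delta\le c_0$.
\end{itemize}
Condition A1 is the eigenvalue condition of Zhang et al. Their bound on $\|\Omega_k-\Omega_0\|$ is not needed, since A1 always permits $h=\tau_2\sqrt p$. In Theorems 1 and 2, $C_0,C,c_0,c_1,c_2$ are suitable positive constants that depend only on $\tau_1$ and $\tau_2$.

\gap
Theorem 1: {\it Under Conditions A1 and A2, the following hold with probability at least $1-6e^{-L}$.

(a) Exactly one stationary point $\widehat\Omega$ of $Q$ satisfies $\mu\sqrt q\,\|\widehat\Omega_0\|\le c_1$. It is a local minimizer, and
\[
\max_{0\le k\le K}\|\widehat\Omega_k-\Omega_k\|_F\le C\delta .
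\]

(b) If $\mu q^{3/4}\le c_1$, then $Q$ has no other stationary point, $\widehat\Omega$ is its global minimizer, and the algorithm of Section \ref{sec:alg} converges to $\widehat\Omega$ from every positive definite starting value.}

\gap
Theorem 2: {\it Assume Conditions A1 and A2, and let $\lambda_2^2\le\lambda_1$. On the event of Theorem 1:

(a) Every stationary point $\Theta$ satisfies $\max_{1\le k\le K}\|\Theta_k-\Omega_k\|_F\le C\delta$.

(b) If $\mu q^{3/4}\le c_2\log q$, then $\widehat\Omega$ is the unique global minimizer of $Q$.}

\gap
Theorem 3: {\it Take $\tau_1=1/2$ and $\tau_2=3/2$. There are absolute constants $q_0$ and $C_1$ such that, whenever $q\ge q_0$ and $p\le q\le p(p-1)/2$, some $\Omega$ with at most $q$ edges and eigenvalues in $[1/2,3/2]$ has the following property. Let $\Omega_1=\cdots=\Omega_K=\Omega$, $\lambda_1\ge C_0\sqrt{L/n}$, $\lambda_1\sqrt{p+q}\le c_0$ and $0<\lambda_2\le1$. Then, with probability at least $1-6e^{-L}$:

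(a) If $\mu q^{3/4}\ge C_1$, some local minimizer of $Q$ has $\|\Theta_0-\Omega_0\|_F\ge q^{1/4}/400$.

(b) If $\mu q^{3/4}\ge C_1\log q$, every global minimizer of $Q$ has $\|\Theta_0-\Omega_0\|_F\ge q^{1/4}/400$.}

\gap
Theorem 4: {\it Fix $\eta\in(0,1)$, $\tau_1\le1/2$ and $\tau_2\ge3/2$. There are positive constants $p_0,c,c',C'$, depending only on these, for which the following holds. Let $p\ge p_0$, $K\le p^{1/\eta}$, let $s$ be an integer in $[p,p^{2-\eta}]$, and suppose that
\[
R=\sqrt{\frac{s\log p}{nK}}+\min\bigg\{h,\sqrt{\frac{s\log p}{n}}\bigg\}\le c.
\]
Let $\mathcal P$ be the class of $(\Omega_1,\ldots,\Omega_K)$ that satisfy A1, have at most $s$ edges each, and have pairwise Frobenius distances at most $h$.

(a) There are tuning parameters, depending only on $(n,p,K,s,h,\tau_1,\tau_2)$, such that for every member of $\mathcal P$, with probability at least $1-6/(pK)$, $Q$ has a unique stationary point and $\max_{0\le k\le K}\|\widehat\Omega_k-\Omega_k\|_F\le C'R$.

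(b) For any estimators $\check\Omega_1,\ldots,\check\Omega_K$, there is a member of $\mathcal P$ under which $\ave_k\|\check\Omega_k-\Omega_k\|_F\ge c'R$ with probability at least $1/3$.}

\gap
All proofs are in the Appendix. To compare with Zhang et al., take their regime (\ref{eq:old}) with $K$ fixed and $p\to\infty$. As in their proof, let $(p+q)\log p/n\to0$ and let the constant in $\lambda_1$ be large. With $L=\log(pK)$, $s=q$ and $h=\tau_2\sqrt p$, we get $\delta=O[\{(p+q)\log p/n\}^{1/2}]$, so Theorem 1(a) recovers their theorem. The condition $\lambda_2^2\le\lambda_1$ also holds eventually.

Suppose further that $\lambda_3/\lambda_2\asymp(\log p/n)^{1/2}$ and $q\ge p$. Theorems 1--3 then give two sample sizes, each sufficient and, in the worst case, necessary up to a constant factor:
\[
n\asymp q^{3/2}\log p\quad\text{for a unique stationary point,}
\]
\[
n\asymp \frac{q^{3/2}\log p}{(\log q)^2}\quad\text{for a consistent global minimizer.}
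\]
Both exceed the order $q\log p$ at which an accurate local minimizer exists.

Theorem 4 shows what stronger coupling can achieve. When $h\le\{s\log p/(nK)\}^{1/2}$, the error is that of one sample of size $nK$, even if $p\gg n$. Rates that switch between pooling and separate estimation are known in other multi-task problems (Chen et al., 2023; Duan and Wang, 2023). Here the rate is attained by the unique stationary point of (\ref{eq:Q}). The class $\mathcal P$ restricts the size of the differences between individuals, so it differs from those of Sun and Xia (2024) and Zhao et al.\ (2024), which restrict their number.

\section{A network with spurious minimizers}\label{sec:example}

We now construct the matrix in Theorem 3. Let $m$ be the largest power of $3$ not exceeding $\sqrt q$, so that $\sqrt q/3<m\le p<9m^2$. Label the first $m$ variables by the vectors in $\mathbb F_3^{\log_3m}$. On this block put
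\[
B_{xz}=2\cos(2\pi\,x\cdot z/3)=\begin{cases}2&\text{if }x\cdot z=0,\\-1&\text{otherwise,}\end{cases}
\]
and let $B$ vanish elsewhere. The block is the sum of a Fourier matrix and its complex conjugate, so $\|B\|\le2\sqrt m$. Therefore
\[
\Omega=I+bB,\qquad b=1/(4\sqrt m),
\]
has eigenvalues in $[1/2,3/2]$ and at most $q$ edges.

Let $v$ be the indicator vector of the block. Adding $bvv^T$ removes every off-diagonal entry equal to $-b$, and increases each other entry of the block by $b$. There are $(m^2+2m)/3$ pairs with $x\cdot z=0$, so at most $(m^2+5m)/3$ entries are of the second kind. For $m\ge27$,
\begin{equation}\label{eq:gain}
|\Omega|_1-|\Omega+bvv^T|_1\ge b(m^2-10m)/3\ge m^{3/2}/20 .
\end{equation}
A rank-one change thus reduces the $L_1$ norm by the order $q^{3/4}$, while its KL cost is only of order $\log q$.

For example, fix $K$ and take $p=q$, $n=\lceil q^{5/4}\rceil$, $L=\log(pK)$, $\lambda_1=C_0\sqrt{L/n}$ and $\lambda_2=\lambda_3/\lambda_2=(\log p/n)^{1/2}$. The theorem of Zhang et al.\ gives a local minimizer whose error tends to zero. By Theorem 3(b), with probability tending to one, every global minimizer has group-level error at least $q^{1/4}/400$.

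\section{Discussion}\label{sec:diss}

Under Conditions A1 and A2, the random covariance model defines a single estimator, independent of initialization, when $\mu q^{3/4}$ is small. This condition becomes easier to meet as $K$ grows with $\lambda_2$, $\lambda_3$ and $q$ fixed. Beyond the threshold, every other stationary point has a group-level eigenvalue above $c_1/(\mu\sqrt q)$. Under weak coupling, the individual-level estimates are accurate even at those points.

The results have several limits. The constants are not optimized, and $q_0$ is very large. Sharpness is proved only for $\lambda_2\le1$ and $q\ge p$. The tuning in Theorem 4 uses $s$ and $h$, and its lower bound concerns the individual matrices, not $\Omega_0$ alone. We have not studied edge selection or data-driven tuning.

\section*{Appendix}

We write $a\lesssim b$ if $a\le Cb$ for a constant determined by $\tau_1$ and $\tau_2$. The constants are chosen in the following order: $C_0\ge1$; a constant $\gamma_0\le1$ used in the proof of Theorem 1; $c_1,c_2\le1$; and last $c_0\le\min\{1,c_1/(8\tau_2)\}$. Implicit constants never depend on $c_0,c_1,c_2$. Five lemmas precede the proofs of the theorems. The first two collect standard facts.

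\gap
Lemma 1. {\it Put $\Xi_k=S_k-\Sigma_k$. Under A1, with probability at least $1-6e^{-L}$, for all $k$,
\[
|\Xi_k|_\infty\lesssim\sqrt{\frac Ln}+\frac Ln,\quad |\bar\Xi|_\infty\lesssim\sqrt{\frac L{nK}}+\frac L{nK},\quad \|\Xi_k\|\lesssim\sqrt{\frac dn}+\frac dn,\quad \|\Xi_k\|_F\lesssim\frac d{\sqrt n}.
\]}

{\it Proof.} Consider the centered average of $y_iy_i^T$ over $N$ independent centered Gaussian vectors whose covariances have norm at most $1/\tau_1$. A given entry exceeds $C(\sqrt{t/N}+t/N)$ in absolute value with probability at most $2e^{-t}$. If the vectors are identically distributed, the operator norm exceeds $C\{\sqrt{(p+t)/N}+(p+t)/N\}$ with probability at most $2e^{-t}$ (Vershynin, 2018, Theorems 2.8.1 and 4.6.1). Union bounds with $t=3L$ give the first three claims. For the last, use $\|\Xi_k\|_F\le\sqrt p\|\Xi_k\|$ if $n\ge d$, and $\|\Xi_k\|_F\le\sqrt n\|S_k\|+\sqrt p/\tau_1$ otherwise. \hfill$\square$

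\gap
The proofs of Theorems 1--3 are deterministic on this event. We choose $C_0$ so that, for $\lambda_1\le1$, three facts hold: $|\bar\Xi|_\infty\le\lambda_1$ under A2; $|\Xi_k|_\infty\le\lambda_1$ if $\zeta=0$; and $S_k\succeq I/(2\tau_2)$ if $n\ge C_0d$.

For positive definite $A$ and $B$, define
\[
J(A,B)=D(A,B)+D(B,A)=\ip{A-B}{B^{-1}-A^{-1}}=\|A^{-1/2}(A-B)B^{-1/2}\|_F^2 .
\]
This equals $\sum_i\phi(a_i)$, where $\phi(a)=(a-1)^2/a$ and the $a_i$ are the eigenvalues of $AB^{-1}$.

\gap
Lemma 2. {\it (i) $\|A-B\|_F^2\le\|A\|\|B\|J(A,B)$, and $\|A-B\|_F\le\|B\|\{J(A,B)^{1/2}+J(A,B)\}$.

(ii) If $J(A,B)\le\epsilon\|A-B\|_F$ and $\epsilon\|B\|\le1/2$, then $\|A-B\|_F\le2\|B\|^2\epsilon$.

(iii) If the $B_k$ have eigenvalues in $[\tau_1,\tau_2]$, then $J(\bar A,\bar B)\le(\tau_2/\tau_1)\ave_kJ(A_k,B_k)$.

(iv) If $B$ minimizes $f=f_0-\beta\log\det$, with $f_0$ convex and $\beta>0$, then $f(A)-f(B)\ge\beta D(A,B)$.}

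\gap
{\it Proof.} The first inequality follows from the last expression for $J$. With $x=\|A-B\|_F$ it gives $x^2\le\|B\|(\|B\|+x)J(A,B)$, which yields the rest of (i), and (ii). For (iii), put $\Delta=A-B$. When the eigenvalues of $B$ are in $[\tau_1,\tau_2]$, $J(A,B)$ lies between $\tau_2^{-1}$ and $\tau_1^{-1}$ times
\[
\tr(\Delta A^{-1}\Delta)=\max_U\{2\tr(U^T\Delta)-\tr(U^TAU)\},
\]
which is jointly convex in $(\Delta,A)$. For (iv), $\beta B^{-1}$ is a subgradient of $f_0$ at $B$. \hfill$\square$

\gap
The next lemma produces the exponent $3/4$. Its proof uses the rank inequality behind the bound of Welch (1974).

\gap
Lemma 3. {\it Let $T$ be symmetric with $\|T\|\le\tau$ and at most $q$ edges. If $P\succeq0$ has rank $r$ and $U$ is symmetric, then
\[
|T|_\off-|T+P+U|_\off\le12\,\tau q^{3/4}r^{1/4}+4\sqrt{q(1+r)}\,\|U\|_F .
\]
The left side is also at most $\sqrt{2q}\,(\sqrt r\|P\|+\|U\|_F)$.}

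\gap
{\it Proof.} Let $E$ be the set of ordered off-diagonal pairs in the support of $T$, so $|E|\le2q$. The Cauchy--Schwarz inequality on $E$ gives the second bound, and the first when $r=0$. If $r\ge q$, use $|T|_\off\le2q\tau$.

Let $1\le r<q$ and $m=r+\lceil2\sqrt{qr}\rceil$. Then $m\le4\sqrt{qr}$ and $m^2/r-m\ge4q$. Let $A$ index the $\min(m,p)$ largest diagonal entries of $P$. Let $E_1$ consist of the pairs in $E$ with an index in $A$, and let $E_2=E\setminus E_1$. Each row of $T$ has Euclidean norm at most $\tau$, so
\[
\sum_{E_1}|T_{ij}|\le2\tau\sqrt{2qm}\le6\tau q^{3/4}r^{1/4}.
\]
If $m\ge p$, this proves the claim. Otherwise let $H$ be the set of off-diagonal pairs in $A\times A$, which is disjoint from $E_2$. Keeping only the entries of $T+P+U$ in $E_2\cup H$ gives
\begin{equation}\label{eq:split}
|T|_\off-|T+P+U|_\off\le2\sum_{E_1}|T_{ij}|+\Big(\sum_{E_2}|P_{ij}|-\sum_H|P_{ij}|\Big)+\sqrt{2q+m^2}\,\|U\|_F .
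\end{equation}
Put $\beta=\min_{i\in A}P_{ii}$. On $E_2$ we have $|P_{ij}|\le(P_{ii}P_{jj})^{1/2}\le\beta$, so $\sum_{E_2}|P_{ij}|\le2q\beta$. If $\beta>0$, let $\Gamma$ be the correlation matrix of the block $P_{AA}$. It has trace $m$ and rank at most $r$, so $\|\Gamma\|_F^2\ge m^2/r$. Hence
\[
\sum_H|P_{ij}|\ge\beta\sum_H\Gamma_{ij}^2\ge\beta(m^2/r-m)\ge2q\beta .
\]
The middle term of (\ref{eq:split}) is therefore nonpositive, as it also is when $\beta=0$. \hfill$\square$

\gap
We apply Lemma 3 to the large eigenvalues of $\Theta_0$. Fix a point $\Theta$, and a matrix $T$ with eigenvalues in $[\tau_1,\tau_2]$ and at most $q$ edges. Take the spectral decomposition $T^{1/2}W_0T^{1/2}=\sum_ix_ie_ie_i^T$, and put $m_i=e_i^TT^{-1/2}\bar\Theta T^{-1/2}e_i$. Define
\begin{align*}
g&=\ip{W_0-W_0\bar\Theta W_0}{\Theta_0-T}=\textstyle\sum_i(1-x_i)(1-m_ix_i),\\
w&=\ip{W_0-T^{-1}}{\bar\Theta-T}=\textstyle\sum_i(1-x_i)(1-m_i),\\
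G&=\textstyle\sum_im_i(1-x_i)^2,\qquad y^2=\sum_i\min\{1,(x_i^{-1}-1)^2\},\qquad J_*=J(\bar\Theta,T).
\end{align*}
For $t\ge2$, split
\[
\Theta_0-T=\sum_i(x_i^{-1}-1)\,T^{1/2}e_ie_i^TT^{1/2}=P_t+U_t,
\]
where $P_t\succeq0$ collects the $r_t$ terms with $x_i<1/t$. Directly from these definitions,
\begin{equation}\label{eq:PU}
\|U_t\|_F\le\tau_2ty,\quad r_2\le y^2,\quad P_2\preceq\Theta_0,\quad \tr T-\tr\Theta_0\le-\tr U_2\le2\tau_2\sqrt p\,y .
\end{equation}

\gap
Lemma 4. {\it (i) $\sum_i\phi(m_i)\le J_*$, $|w|\le(GJ_*)^{1/2}$, and $G\le2g+J_*$.

(ii) Suppose that
\begin{gather}
\ip{W_0-W_0\bar\Theta W_0}{\Theta_0-T}\le\nu(|T|_1-|\Theta_0|_1),\label{eq:VI}\\
\mu\sqrt q\,\min(q^{1/4},\|\Theta_0\|)\le c_1.\label{eq:size}
\end{gather}
If $c_1$ is small enough, then $y^2+G\lesssim\delta^2+J_*$ and $\lambda_2g\lesssim\delta^2+\delta J_*^{1/2}+c_1J_*$.}

\gap
{\it Proof.} The $m_i$ are obtained from the eigenvalues of $T^{-1/2}\bar\Theta T^{-1/2}$ by a doubly stochastic matrix. Since $\phi$ is convex, the first claim follows. The second is the Cauchy--Schwarz inequality. Since $G=g-w\le g+(G+J_*)/2$, the third follows.

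For (ii), the $i$th term of $y^2$ is at most $4(1-x_i)^2\le8m_i(1-x_i)^2$ if $m_i\ge1/2$. Otherwise it is at most $1\le2\phi(m_i)$. Thus
\begin{equation}\label{eq:y}
y^2\le8G+2J_*\le16g+10J_* .
\end{equation}
For positive definite matrices, $|A|_1=\tr A+|A|_\off$. Both bounds of Lemma 3, together with (\ref{eq:PU}) and $r_2^{1/4}\le r_2^{1/2}\le r_2$, give
\[
|T|_1-|\Theta_0|_1\lesssim\sqrt{p+q}\,y+\sqrt q\min(q^{1/4},\|\Theta_0\|)\,y^2 .
\]
Hence $(1+\lambda_2)g\lesssim\delta y+c_1y^2$. For small $c_1$, (\ref{eq:y}) gives $y^2\lesssim\delta^2+J_*$. Substituting this into the bound on $g$ proves the other claims. \hfill$\square$

\gap
Lemma 5. {\it $Q$ is strictly convex on the convex set
\[
\mathcal C=\big\{\Theta:\ \Theta_0\succeq\tfrac{\tau_1}2I,\quad \|\bar\Theta-\Theta_0\|\le\tau_1/16,\quad \lambda_2\ave_k\|\Theta_k-\Theta_0\|^2\le\tau_1^2/16\big\}.
\]}

{\it Proof.} We bound the second derivative of the smooth part of $Q/K$ in a direction $(V_0,\ldots,V_K)$. It is unchanged when all matrices and directions are multiplied on both sides by $\Theta_0^{-1/2}$. We may therefore take $\Theta_0=I$ and $\Theta_k=I+B_k$, with $\|\bar B\|\le1/8$ and $\lambda_2\ave_k\|B_k\|^2\le1/4$. The second derivative is
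\[
\ave_k\big\{(1+\lambda_2)\tr(W_kV_kW_kV_k)-2\lambda_2\tr(V_kV_0)\big\}+\lambda_2\big\{2\tr(\bar\Theta V_0^2)-\tr V_0^2\big\}.
\]
This is positive for nonzero directions with $V_0=0$. In general, the $k$th term in the average has minimum $-\lambda_2^2(1+\lambda_2)^{-1}\tr(\Theta_kV_0\Theta_kV_0)$ over $V_k$. Expanding $\Theta_k=I+B_k$ gives the lower bound
\[
\frac{\lambda_2}{1+\lambda_2}\Big\{\tr V_0^2+2\tr(\bar BV_0^2)-\lambda_2\ave_k\tr(B_kV_0B_kV_0)\Big\}\ge\frac{\lambda_2\|V_0\|_F^2}{2(1+\lambda_2)}.
\]
The lasso terms are convex, which completes the proof. \hfill$\square$

\gap
{\it Proof of Theorem 1.} As in Loh and Wainwright (2015), we test the first-order conditions against the true parameters. Call $\Theta$ \emph{admissible} if it satisfies (\ref{eq:S1}) and (\ref{eq:size}), and satisfies (\ref{eq:VI}) for all $T\succeq0$ with $\|T\|\le\tau_2$. By (\ref{eq:S0}), every stationary point satisfies (\ref{eq:VI}). Steps 1--3 show that admissible points are accurate and belong to $\mathcal C$.

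We begin with the noise. Let $T\in\{\Omega_1,\ldots,\Omega_K\}$ and let $\Xi$ be symmetric. If $|\Xi|_\infty\le\lambda_1$, some $Z^*\in\partial|T|_1$ cancels $\Xi$ off the support of $T$, so that
\begin{equation}\label{eq:Z}
\|\Xi+\lambda_1Z^*\|_F\le2\lambda_1\sqrt{p+2s}.
\end{equation}
In any case, $Z^*=\mathrm{sgn}(T)$ gives the bound $\lambda_1\sqrt{p+2s}+\|\Xi\|_F$. Subgradients are monotone, so $\ip{Z_k-Z^*}{\Theta_k-T}\ge0$. Also $d/\sqrt n\lesssim(1+\lambda_2)^{1/2}\zeta$ whenever $\zeta>0$. It follows that
\begin{equation}\label{eq:noise}
-\ip{\Xi_k+\lambda_1Z_k}{\Theta_k-T}\lesssim\{\delta+(1+\lambda_2)^{1/2}\zeta\}\,\|\Theta_k-T\|_F .
\end{equation}
Pairing (\ref{eq:S1}) with $\Theta_k-\Omega_k$ gives
\begin{equation}\label{eq:basic}
(1+\lambda_2)J(\Theta_k,\Omega_k)=-\ip{\Xi_k+\lambda_1Z_k}{\Theta_k-\Omega_k}+\lambda_2\ip{\Sigma_k-W_0}{\Theta_k-\Omega_k}.
\end{equation}
Since $\|\Sigma_k-\Sigma_l\|_F\le h/\tau_1^2$ for $0\le k,l\le K$, we obtain
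\begin{equation}\label{eq:ind}
J(\Theta_k,\Omega_k)\lesssim\Big(\delta+\frac{\lambda_2}{1+\lambda_2}\|W_0-\Sigma_0\|_F\Big)\|\Theta_k-\Omega_k\|_F .
\end{equation}

{\it Step 1: the case $\lambda_2\le\gamma_0$.} Use Lemma 4 with $T=\Omega_0$, and put $\bar J=\ave_kJ(\Theta_k,\Omega_k)$. Lemma 2(iii) gives $J_*\lesssim\bar J$. Average (\ref{eq:basic}) over $k$, and apply (\ref{eq:noise}) and Lemma 2(i). Using only (\ref{eq:S1}) and $\lambda_2\le1$, this gives
\begin{equation}\label{eq:weak}
\bar J\lesssim\delta(\bar J^{1/2}+\bar J)+\lambda_2|w| .
\end{equation}
By Lemma 4, $|w|\lesssim\delta\bar J^{1/2}+\bar J$. These constants do not involve $\gamma_0$. We fix $\gamma_0\le\tau_1^2/(64\tau_2^2)$ small enough to absorb the term $\lambda_2\bar J$. For small $c_0$, we conclude that $J_*\lesssim\bar J\lesssim\delta^2$.

{\it Step 2: the case $\lambda_2>\gamma_0$.} Now $h\lesssim\delta$. Take $T=\Omega_1$, and put
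\[
\Delta_k=\Theta_k-T,\qquad \bar J=\ave_kJ(\Theta_k,T),\qquad u=\ave_k\|\Delta_k\|_F .
\]
By Lemma 2, $u\lesssim\bar J^{1/2}+\bar J$ and $J_*\lesssim\bar J$. Define
\[
V=\ave_k(W_k-W_0)\Theta_k(W_k-W_0)=\bar W-2W_0+W_0\bar\Theta W_0\succeq0 .
\]
Both $\ave_k\ip{W_0-W_k}{\Delta_k}$ and $\ip VT-g$ equal $\ip{W_0}{\bar\Theta}-p+\ip{\bar W-W_0}T$. Pairing (\ref{eq:S1}) with $\Delta_k$ and averaging therefore gives
\begin{equation}\label{eq:strong}
\bar J+\lambda_2\ip VT=\lambda_2g-\ave_k\ip{\Sigma_k-\Sigma_1}{\Delta_k}+N,\qquad N=-\ave_k\ip{\Xi_k+\lambda_1Z_k}{\Delta_k}.
\end{equation}
We claim that $N\lesssim\delta^2+\delta u$. If $\zeta=0$, this follows from (\ref{eq:noise}).

Let $\zeta>0$, and choose $Z^*$ in (\ref{eq:Z}) for $\Xi=\bar\Xi$. Put
\[
a_{kl}=\ip{\Xi_k-\Xi_l}{\Theta_l-\Theta_k},\qquad b_{kl}=\ip{\Sigma_k-\Sigma_l}{\Theta_l-\Theta_k}.
\]
By monotonicity,
\begin{equation}\label{eq:N}
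N\le-\ip{\bar\Xi+\lambda_1Z^*}{\bar\Delta}+\tfrac12\ave_{k,l}a_{kl}\le3\delta u+\tfrac12\ave_{k,l}a_{kl}.
\end{equation}
Subtract (\ref{eq:S1}) for $l$ from (\ref{eq:S1}) for $k$, and pair the result with $\Theta_l-\Theta_k$. Monotonicity gives $(1+\lambda_2)J(\Theta_k,\Theta_l)\le a_{kl}+b_{kl}$. The Cauchy--Schwarz inequality gives $a_{kl}^2\le f_{kl}J(\Theta_k,\Theta_l)$, where
\[
f_{kl}=\tr\{\Theta_k(\Xi_k-\Xi_l)\Theta_l(\Xi_k-\Xi_l)\}.
\]
Thus $2a_{kl}\le f_{kl}/(1+\lambda_2)+(1+\lambda_2)J(\Theta_k,\Theta_l)$, and so
\begin{equation}\label{eq:akl}
a_{kl}\le f_{kl}/(1+\lambda_2)+b_{kl}.
\end{equation}
Here $\ave_{k,l}b_{kl}\lesssim hu\lesssim\delta u$. Since $\|\Theta_k\Xi\|_F\le\tau_2\|\Xi\|_F+\|\Xi\|\|\Delta_k\|_F$, Lemma 1 yields
\begin{equation}\label{eq:f}
\ave_{k,l}f_{kl}\lesssim d^2/n+(d/n+d^2/n^2)\,u^2 .
\end{equation}
To remove one factor of $u$, take the zero matrix in (\ref{eq:VI}), which gives $\ip{W_0}{\bar\Theta}\ge p$. Pairing (\ref{eq:S1}) with $\Theta_k$ then gives
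\[
\ave_k\{\ip{S_k}{\Theta_k}+\lambda_1|\Theta_k|_1\}=p+\lambda_2(p-\ip{W_0}{\bar\Theta})\le p .
\]
As $u\le\tr\bar\Theta+\tau_2\sqrt p$, we have $u\lesssim p$ if $n\ge C_0d$, and $u\lesssim p/\lambda_1$ in any case. By the definition of $\zeta$, (\ref{eq:f}) becomes $\ave_{k,l}f_{kl}\lesssim(1+\lambda_2)\zeta^2(1+u)$. With (\ref{eq:N}) and (\ref{eq:akl}), this proves the claim.

Insert the claim and Lemma 4(ii) into (\ref{eq:strong}):
\[
\bar J+\lambda_2\ip VT\lesssim\delta^2+\delta\bar J^{1/2}+(\delta+c_1)\bar J .
\]
For small $c_1$ and $c_0$, it follows that $J_*+\lambda_2\ip VT\lesssim\delta^2$.

{\it Step 3: error bounds.} In both cases Lemma 4 gives $y\lesssim\delta$, so $y<1$ for small $c_0$. By (\ref{eq:PU}), $r_2=0$ and $\|\Theta_0-T\|_F\lesssim\delta$. In the second case $\|T-\Omega_0\|_F\le h\lesssim\delta$. Hence in both cases $\|\Theta_0-\Omega_0\|_F\lesssim\delta$, and so $\|W_0-\Sigma_0\|_F\lesssim\delta$. Now (\ref{eq:ind}) and Lemma 2(ii) give $\|\Theta_k-\Omega_k\|_F\lesssim\delta$ for every $k$.

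For small $c_0$, all of $\Theta_0,\ldots,\Theta_K$ therefore have eigenvalues in $[\tau_1/2,2\tau_2]$, and $\|\bar\Theta-\Theta_0\|\le\tau_1/16$. If $\lambda_2\le\gamma_0$, then $\lambda_2\ave_k\|\Theta_k-\Theta_0\|^2\le4\gamma_0\tau_2^2\le\tau_1^2/16$. Otherwise the eigenvalue bounds give
\[
\lambda_2\ave_k\|\Theta_k-\Theta_0\|^2\lesssim\lambda_2\ave_k\|W_k-W_0\|_F^2\lesssim\lambda_2\ip VT\lesssim\delta^2 .
\]
Thus $\Theta\in\mathcal C$. By Lemma 5, at most one stationary point satisfies (\ref{eq:size}).

{\it Step 4: existence.} The $k$th term of the first sum in (\ref{eq:Q}) is at least $\lambda_1\tr\Theta_k-\log\det\Theta_k$, and the other terms are nonnegative. A bound on $Q$ therefore confines $\Theta_1,\ldots,\Theta_K$ to a compact set of positive definite matrices. The resulting bound on $D(\Theta_1,\Theta_0)$ does the same for $\Theta_0$. So $Q$ has compact sublevel sets.

Minimize $Q$ subject to $\mu\sqrt q\|\Theta_0\|\le c_1$. Since $\mu\sqrt q\le c_0$, this constraint allows every $\Theta_0$ of norm at most $8\tau_2$. The minimizer satisfies (\ref{eq:S1}), and moving $\Theta_0$ toward $T$ shows that it satisfies (\ref{eq:VI}). It is admissible, so Step 3 applies and the constraint is inactive. It is therefore a local minimizer of $Q$, which proves (a).

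If $\mu q^{3/4}\le c_1$, every point satisfies (\ref{eq:size}). The stationary point is then unique, and it is the global minimizer.

{\it Step 5: the algorithm.} The iterates $\Theta^t$ remain in a compact sublevel set. By Lemma 2(iv), an iteration decreases $Q$ by at least $\sum_{k\ge1}D(\Theta_k^t,\Theta_k^{t+1})$, so $\Theta_k^{t+1}-\Theta_k^t\to0$ for $k\ge1$. For $t\ge1$, equation (\ref{eq:S0}) holds at $\Theta^t$, and (\ref{eq:S1}) holds at $(\Theta_0^t,\Theta_k^{t+1})$. The subdifferential has a closed graph, so every limit point is stationary. Under (b), the only limit point is $\widehat\Omega$. \hfill$\square$

\gap
{\it Proof of Theorem 2.} (a) We have $\lambda_2\le\sqrt{c_0}\le1$, so (\ref{eq:weak}) holds at every stationary point, with $T=\Omega_0$ and $\bar J$ as in Step 1. From (\ref{eq:VI}),
\[
g\le\nu|\Omega_0|_1\le\nu\sqrt{p+2q}\,\|\Omega_0\|_F\lesssim\delta\sqrt p .
\]
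Since $\lambda_2^2\sqrt p\le\lambda_1\sqrt p\le\delta$, Lemma 4(i) gives
\[
\lambda_2^2G\lesssim\delta^2+\lambda_2^2\bar J,\qquad \lambda_2|w|\lesssim\delta\bar J^{1/2}+\lambda_2\bar J .
\]
For small $c_0$, (\ref{eq:weak}) yields $\bar J\lesssim\delta^2$. Then $\sum_i\phi(m_i)\lesssim\delta^2$, so all $m_i$ lie in $[1/2,2]$ and $\sum_i(m_i-1)^2\lesssim\delta^2$. Consequently $\lambda_2\|W_0-\Sigma_0\|_F\lesssim\lambda_2G^{1/2}\lesssim\delta$. The claim follows from (\ref{eq:ind}) and Lemma 2(ii).

(b) Let $\Theta$ be a global minimizer, and put $D_0=D(\Omega_0,\Theta_0)=\sum_i(x_i-1-\log x_i)$. Replacing $\Theta_0$ by $\Omega_0$ cannot decrease $Q$, which means that
\begin{equation}\label{eq:glob}
D_0+w\le\nu(|\Omega_0|_1-|\Theta_0|_1).
\end{equation}
We have $\min\{(x-1)^2,|x-1|\}\lesssim x-1-\log x$ for $x>0$. Hence $y^2\lesssim D_0$ and, by the bound on the $m_i$ in part (a), $|w|\lesssim\delta(D_0^{1/2}+D_0)$.

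Take $t=8q^{1/8}$. Each $x_i<1/t$ contributes at least $\log t-1\ge(\log q)/8$ to $D_0$, so $r_t^{1/4}\le r_t\le8D_0/\log q$. Apply Lemma 3 to $P_t+U_t$, and use (\ref{eq:PU}) for $U_t$ and for the diagonal. Then (\ref{eq:glob}) gives
\[
D_0\lesssim(\delta+\nu q^{5/8})(D_0^{1/2}+D_0)+\frac{\nu q^{3/4}}{\log q}\,D_0 .
\]
By assumption, $\nu q^{5/8}\le c_2q^{-1/8}\log q\le8c_2$. For small $c_2$ and $c_0$ we get $D_0\le(D_0^{1/2}+D_0)/2$, so $D_0\le1$. Thus every $x_i\ge e^{-2}$, and $\|\Theta_0\|\le8\tau_2$. This gives $\mu\sqrt q\|\Theta_0\|\le c_1$, and $\Theta=\widehat\Omega$ by Theorem 1(a). \hfill$\square$

\gap
{\it Proof of Theorem 3.} Take $\Omega,m,b,v$ from Section \ref{sec:example}. Put $\rho=\sqrt m/200\ge q^{1/4}/400$, and choose $q_0$ so that $\rho\ge2$. Let $\ell_k$ be the $k$th term of the first sum in (\ref{eq:Q}), and let $\tilde\Theta_k$ minimize it. Identity (\ref{eq:basic}) with $\lambda_2=0$, together with (\ref{eq:Z}), gives $J(\tilde\Theta_k,\Omega)\le3c_0\|\tilde\Theta_k-\Omega\|_F$. For small $c_0$, Lemma 2(ii) gives $\|\tilde\Theta_k-\Omega\|_F\le1/2$ and $D(\tilde\Theta_k,\Omega)\le1$.

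We work with the rescaled objective
\[
\Phi(\Theta)=\frac{Q(\Theta)-\sum_k\ell_k(\tilde\Theta_k)}{K\lambda_2}-\nu|\Omega|_1 .
\]
The minimum of $D(X,A)+D(X,A')$ over $X$ is attained at $X^{-1}=(A^{-1}+A'^{-1})/2$. If the $a_i$ are the eigenvalues of $A'A^{-1}$, it equals
\[
\sum_i\log\{1+\phi(a_i)/4\}\ge\log\{1+J(A,A')/4\}.
\]
By Lemma 2(iv) and $\lambda_2\le1$, it follows that
\begin{equation}\label{eq:Phi}
\Phi(\Theta)\ge\ave_k\log\{1+J(\tilde\Theta_k,\Theta_0)/4\}-\nu(|\Omega|_1-|\Theta_0|_1).
\end{equation}

The matrix $\Omega$ has at most $m^2+p\le10m^2$ nonzero entries. On the set $\|\Theta_0-\Omega\|_F\le\rho$ we therefore have $|\Omega|_1-|\Theta_0|_1\le\sqrt{10}\,m\rho\le m^{3/2}/40$, and so
\begin{equation}\label{eq:ball}
\Phi\ge-\nu m^{3/2}/40 .
\end{equation}
On its boundary $\|\Theta_0-\Omega\|_F=\rho$, Lemma 2(i) gives $J(\tilde\Theta_k,\Theta_0)\ge(\rho-\frac12)^2/(2\rho+3)\ge\rho/8$. There (\ref{eq:Phi}) gives
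\begin{equation}\label{eq:sphere}
\Phi\ge\tfrac12\log m-\log6400-\nu m^{3/2}/40 .
\end{equation}

Now let $\Theta^\circ=(\Omega+bvv^T,\tilde\Theta_1,\ldots,\tilde\Theta_K)$. It lies outside this set, since $\|bvv^T\|_F=\sqrt m/4$. Adding $bvv^T$ to the second argument decreases the trace term of $D$, so
\[
D(\tilde\Theta_k,\Omega+bvv^T)\le D(\tilde\Theta_k,\Omega)+\log(1+bv^T\Omega^{-1}v)\le1+\tfrac12\log m .
\]
By (\ref{eq:gain}), $\Phi(\Theta^\circ)\le1+\frac12\log m-\nu m^{3/2}/20$. Note that $\nu m^{3/2}\ge\mu q^{3/4}/12$, and take $C_1=4800$.

Under (a), $\nu m^{3/2}/40\ge10>1+\log6400$, so $\Phi(\Theta^\circ)$ is below the bound (\ref{eq:sphere}). The minimum of $Q$ over $\|\Theta_0-\Omega\|_F\ge\rho$ is attained, because sublevel sets are compact, and it is not attained on the boundary. A point that attains it is a local minimizer of $Q$.

Under (b), $\nu m^{3/2}/40\ge10\log q>1+\frac12\log m$, so $\Phi(\Theta^\circ)$ is below the bound (\ref{eq:ball}). Every global minimizer then has $\|\Theta_0-\Omega\|_F>\rho$. \hfill$\square$

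\gap
{\it Proof of Theorem 4.} Constants may now depend on $\eta$. Put $R_1=(s\log p/n)^{1/2}$.

(a) Take $L=\log(pK)\lesssim\log p$ and $q=Ks$. If $h\ge R_1$, choose $\lambda_1=C_0\sqrt{L/n}$ and $\lambda_2=R_1/h$. If $h<R_1$, choose $\lambda_1=C_0\sqrt{L/(nK)}$, and $\lambda_2$ so large that $\zeta\le R$. In both cases choose any $\lambda_3\ge0$ with
\[
\mu\le\min\{c_1q^{-3/4},\,R(p+q)^{-1/2}\}.
\]
Then $\delta\lesssim R$, so Theorem 1 applies when $c$ is small.

(b) We use a standard packing argument. The sparse Varshamov--Gilbert lemma (Rigollet and H\"utter, 2023) states that, for $1\le s\le M/8$, an $M$-element set has a family $\mathcal F$ of $s$-element subsets with pairwise symmetric differences of size at least $s/2$ and
\[
\log|\mathcal F|\ge(s/8)\log\{1+M/(2s)\}.
\]
Apply it to the $M=p(p-1)/2$ possible edges. For large $p_0$ we have $s\le M/8$ and $s\log p\lesssim\log|\mathcal F|$.

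For $F\in\mathcal F$ with adjacency matrix $A_F$, and $0<\theta\le1/2$, put $\Omega^F=I+\theta A_F/\sqrt{2s}$. These matrices satisfy A1, and their pairwise Frobenius distances lie in $[\theta/\sqrt2,2\theta]$. The KL divergence between two of the corresponding Gaussian laws is at most $J/2\le8\theta^2$. Suppose $F$ is uniform and there are $N$ observations. If $\theta^2\le c_3^2s\log p/N$ for a small constant $c_3\le1/2$, Fano's inequality shows that any estimator has error at least $\theta/3$ with probability at least
\[
1-\frac{8N\theta^2+\log2}{\log|\mathcal F|}\ge\frac12 .
\]

First let all $\Omega_k$ equal $\Omega^F$, with $N=nK$ and $\theta=c_3R_1/\sqrt K$. Applying the bound to $\ave_k\check\Omega_k$ shows that the average error is at least $\theta/3$ with probability at least $1/2$.

Next, if $h>0$, let $\Omega_k=\Omega^{F_k}$ with independent uniform $F_k$, and take $\theta=c_3\min(h,R_1)$. All these tuples belong to $\mathcal P$. The other samples are independent of $F_k$ and of the $k$th sample, so the bound applies to each $k$ with $N=n$. The fraction of indices with error at least $\theta/3$ has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$, and the average error is then at least $\theta/12$.

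One of the two values of $\theta$ is at least $c_3R/2$, and both are at most $1/2$ when $c\le1$. This proves (b) with $c'=c_3/24$. \hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bien, J. and Tibshirani, R. J. (2011). Sparse estimation of a covariance matrix. {\it Biometrika} 98.

Chen, S., Zheng, Q., Long, Q. and Su, W. J. (2023). Minimax estimation for personalized federated learning: an alternative between FedAvg and local training? {\it J. Mach. Learn. Res.} 24.

Danaher, P., Wang, P. and Witten, D. M. (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. {\it J. R. Stat. Soc. B} 76.

DiLernia, A., Quevedo, K., Camchong, J., Lim, K., Pan, W. and Zhang, L. (2020). Penalized model-based clustering of fMRI data. arXiv:2010.06408.

Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. {\it Ann. Statist.} 51.

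Guo, J., Levina, E., Michailidis, G. and Zhu, J. (2011). Joint estimation of multiple graphical models. {\it Biometrika} 98.

Lam, C. and Fan, J. (2009). Sparsistency and rates of convergence in large covariance matrix estimation. {\it Ann. Statist.} 37.

Lee, W. and Liu, Y. (2015). Joint estimation of multiple precision matrices with common structures. {\it J. Mach. Learn. Res.} 16.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. {\it J. Mach. Learn. Res.} 16.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. {\it Ann. Statist.} 45.

Ollila, E., Soloveychik, I., Tyler, D. E. and Wiesel, A. (2016). Simultaneous penalized M-estimation of covariance matrices using geodesically convex optimization. arXiv:1608.08126.

Rigollet, P. and H\"utter, J.-C. (2023). High-dimensional statistics. arXiv:2310.19244.

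Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. {\it Electron. J. Stat.} 2.

Sun, Y. and Xia, Y. (2024). Optimal integrative estimation for distributed precision matrices with heterogeneity adjustment. arXiv:2408.06263.

Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.

Wang, H. (2012). Two new algorithms for solving covariance graphical lasso based on coordinate descent and ECM. arXiv:1205.4120.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. {\it IEEE Trans. Inform. Theory} 20.

Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. {\it Biometrika} 94.

Zhang, L., DiLernia, A., Quevedo, K., Camchong, J., Lim, K. and Pan, W. (2019). A random covariance model for bi-level graphical modeling with application to resting-state fMRI data. arXiv:1910.00103.

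Zhao, B., Ma, C. and Kolar, M. (2024). Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624.

Zwiernik, P., Uhler, C. and Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. {\it J. R. Stat. Soc. B} 79.
\par}

\end{document}
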